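\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathrm i}\renewcommand{\d}{\mathrm d}
\newcommand{\Zc}{\mathcal Z}\newcommand{\Ac}{\mathcal A}\newcommand{\Bc}{\mathcal B}
\newcommand{\wt}{\widetilde}
\newcommand{\BP}{\mathrm{BP}}\newcommand{\BBP}{\mathrm{BBP}}\newcommand{\KPZ}{\mathrm{KPZ}}
\newcommand{\lmax}{\lambda_{\max}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Folding the two-sided boundary of directed random polymers:\\
Borodin--P\'ech\'e fluctuations from random one-sided spikes}
\author{Claude}
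\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The free energy of the continuum directed random polymer has Borodin--P\'ech\'e fluctuations
for a two-sided $(m,n)$-spiked boundary, and Baik--Ben Arous--P\'ech\'e (BBP) fluctuations
for a one-sided boundary. We show that, for the large time limit at a single point, the second
side can be folded onto the first. Every Borodin--P\'ech\'e distribution is a mixture of BBP
distributions of rank $m+n$, whose spikes are the eigenvalues of an explicit Hermitian matrix
with a Gaussian off-diagonal block. It is therefore the law of minus the ground state energy of
a stochastic Airy operator with a random boundary condition. The same operator gives the joint
limit of the free energies of the $m+n$ boundary sources for all critically scaled drifts. This
determines the limit when the log-gamma weights coupling the two sides are replaced by any
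weights that are independent of the rest of the model and converge on the scale $T^{1/3}$.
As an application, we express the stationary KPZ scaling function through the mean of the rank
two BBP distribution.
\end{abstract}

\section{Introduction}

The Hopf--Cole solution of the Kardar--Parisi--Zhang (KPZ) equation is $\ln\Zc(T,X)$, where
\begin{equation}\label{she}
\partial_T\Zc=\tfrac12\partial_X^2\Zc+\Zc\,\dot{\mathcal W}
\end{equation}
and $\dot{\mathcal W}$ is space-time white noise. The function $\Zc$ is also the partition
function of the continuum directed random polymer (CDRP), and its initial condition acts as a
boundary perturbation. The free energy fluctuates on the scale $T^{1/3}$, with a limit law that
depends on this perturbation.

Borodin, Corwin and Ferrari~\cite{BCF14} placed an O'Connell--Yor polymer with $m$ Brownian
lines on the positive half-line and obtained the BBP distribution~\cite{BBP05} of rank $m$.
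Talyig\'as and Vet\H o~\cite{TV}, using formulas from~\cite{BCFV15}, added $n$ lines on the
negative half-line and coupled the two sides through an $m\times n$ block of log-gamma weights.
We call this block the \emph{corner}. Their limit is the Borodin--P\'ech\'e
distribution~\cite{BP08}, which has one set of parameters for each side.

We ask whether the second side is needed to produce these limit laws. With deterministic drifts
it is: the Borodin--P\'ech\'e upper tail is exponential, while BBP tails are lighter. Our main
result, Theorem~\ref{thm:fold}, shows that with random drifts it is not. One may move all $m+n$
lines to the same side, remove the corner, and take as drifts the rescaled eigenvalues of
\begin{equation}\label{defW}
W(U)=\begin{pmatrix}\diag(b)&U\\U^*&-\diag(\beta)\end{pmatrix},
\end{equation}
where $b$ and $\beta$ are the original parameters and $U$ is a suitable Gaussian $m\times n$
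matrix. This concerns the large time limit at one point. We make no such claim for fixed $T$ or
for joint laws in space.

The Borodin--P\'ech\'e law was previously known as a limit for last passage percolation and for
Wishart matrices with a variance profile~\cite{BP08,DW09}, and for Brownian bridges with
wanderers~\cite{AFM10}. The BBP laws have more structure. They arise from finite rank
perturbations of the Gaussian unitary ensemble (GUE)~\cite{Pec06}, they have Painlev\'e
formulas~\cite{Bai06}, and Bloemendal and Vir\'ag~\cite{BV16} realized all BBP laws of a given
rank on one stochastic Airy operator. The Green function at the edge and nested families of
spikes were studied further in~\cite{BW22,BGS25,LS26}. Theorem~\ref{thm:fold} places the
two-sided laws within this theory. We are not aware of an earlier mixture or operator
representation for them.

Theorem~\ref{thm:corner} shows that the same operator describes the polymer with an arbitrary
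corner. For a single source, a variational formula for the BBP law of the kind used there
appears in~\cite{CLW16}; we identify the joint law of all the sources on both sides.
Theorem~\ref{thm:stat} applies the folding identity to stationary growth. It relates the
Baik--Rains distributions~\cite{BR00} and the scaling function of Pr\"ahofer and
Spohn~\cite{PS04} to the rank two BBP law.

Section~\ref{s:results} contains the definitions and the three theorems. They are proved in
Sections~\ref{s:fold}, \ref{s:corner} and~\ref{s:stat} respectively.

\section{Models and main results}\label{s:results}

Unless stated otherwise, $m,n\ge1$, $p=m+n$, $b\in\R^m$ and $\beta\in\R^n$. Complex Gaussian
variables are centred and circularly symmetric. Convergence in distribution is denoted by
$\Rightarrow$.

\subsection{Borodin--P\'ech\'e distribution and the stochastic Airy operator}

Suppose that
\begin{equation}\label{cond}
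\max_l b_l<\min_k\beta_k
\end{equation}
and choose $c<c'$ strictly between these two numbers. The Borodin--P\'ech\'e distribution is
$F_{\BP,b,\beta}(r)=\det(1-K_{b,\beta})_{L^2(r,\infty)}$, where
\begin{equation}\label{kernel}
K_{b,\beta}(x,y)=\frac1{(2\pi\I)^2}\int\d w\int\d z\,\frac1{z-w}\,
\frac{e^{z^3/3-zy}}{e^{w^3/3-wx}}
\prod_{l=1}^m\frac{z-b_l}{w-b_l}\prod_{k=1}^n\frac{w-\beta_k}{z-\beta_k}.
\end{equation}
The contours are $c+e^{\pm2\pi\I/3}\R_+$ for $w$ and $c'+e^{\pm\pi\I/3}\R_+$ for $z$, both
oriented upwards. For $n=0$ we only require $\max_lb_l<c<c'$, and we obtain the BBP kernel $K_b$
and distribution $F_{\BBP,b}$. For a Hermitian matrix $W$, we write $K_W$ and $F_{\BBP,W}$ when
the parameters are the eigenvalues of $W$. Larger parameters are stronger spikes, so our signs
are opposite to those in~\cite{Bai06,BV16}.

Let $\mathsf B$ be a $p\times p$ Hermitian Brownian motion, with standard real Brownian motions
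on the diagonal and standard complex ones above it. The stochastic Airy operator of rank $p$ is
given by the Hermitian form
\[
Q(f)=\int_0^\infty\big(|f'|^2+px|f|^2\big)\,\d x+\sqrt2\int_0^\infty f^*\,\d\mathsf B\,f
\]
on the space $\mathcal D$ of functions $f:\R_+\to\C^p$ with
$\int(|f'|^2+(1+x)|f|^2)\,\d x<\infty$; see~\cite{BV16} for its pathwise definition.
For a $p\times p$ Hermitian matrix $W$ and $J\subset\{1,\dots,p\}$, let
\begin{equation}\label{defxi}
\xi_J(W)=\sup\big\{f(0)^*Wf(0)-Q(f):\ f\in\mathcal D,\ \|f\|_2=1,\
f_j(0)=0\text{ for }j\notin J\big\},
\end{equation}
and write $\xi(W)$ when $J=\{1,\dots,p\}$. These variables are almost surely finite,
non-decreasing in $J$ and in $W$, and convex in $W$.

Let $G_N$ be an $N\times N$ GUE matrix with $\EE|(G_N)_{ij}|^2=N$. For an $N\times N$ Hermitian
matrix $A$, put $\Lambda_N(A)=N^{-1/3}(\lmax(A)-2N)$.

\begin{theorem}[{\cite[Theorem 1.2]{BV16}}]\label{thm:BV}
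Let $P_N$ be $p\times p$ Hermitian matrices, extended by zeros to size $N$.
If $P_N=1+N^{-1/3}W$, then $\Lambda_N(G_N+NP_N)\Rightarrow\xi(W)$.
If $P_N$ and $W$ are diagonal and $N^{1/3}((P_N)_{jj}-1)$ tends to $W_{jj}$ for $j\in J$ and to
$-\infty$ for $j\notin J$, then $\Lambda_N(G_N+NP_N)\Rightarrow\xi_J(W)$.
The convergence is joint for finitely many such sequences.
\end{theorem}

In particular $\xi_\emptyset$ has the GUE Tracy--Widom law $F_{\rm GUE}$. By~\cite{Pec06}, or by
Proposition~\ref{prop:matrix} below, $\xi(W)$ has the law $F_{\BBP,W}$.

\begin{theorem}\label{thm:fold}
Assume \eqref{cond}. Let $U$ be an $m\times n$ matrix of independent complex Gaussians with
$\EE|U_{lk}|^2=1/(\beta_k-b_l)$, and let $W(U)$ be given by \eqref{defW}. Then for all $r\in\R$,
\begin{equation}\label{fold}
F_{\BP,b,\beta}(r)=\EE\big[F_{\BBP,W(U)}(r)\big].
\end{equation}
The identity holds for the whole point processes: for every measurable $\psi:\R\to[0,1]$ that
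vanishes on a left half-line,
\begin{equation}\label{foldpp}
\det(1-\psi K_{b,\beta})_{L^2(\R)}=\EE\big[\det(1-\psi K_{W(U)})_{L^2(\R)}\big].
\end{equation}
If $U$ is independent of $\mathsf B$, then $\xi(W(U))$ has the law $F_{\BP,b,\beta}$.
Moreover $F_{\BP,b,\beta}\le F_{\BBP,(b,-\beta)}$.
\end{theorem}

The density of $U$ is proportional to $\exp(\tr W(U)^3/3)$, and \eqref{cond} is exactly the
condition for this function to be integrable. The last inequality says that dividing a given set
of spikes between the two sides makes the limiting free energy stochastically larger.

\subsection{CDRP with an arbitrary corner}

Let $\sigma=(2/T)^{1/3}$. Let $B_1,\dots,B_m$ and $\wt B_1,\dots,\wt B_n$ be independent
standard Brownian motions with drifts $\sigma b_l$ and $-\sigma\beta_k$, independent of the white
noise. We measure drifts away from the origin, so the lines on the left have slope
$\sigma\beta_k$ in $X$, as in~\cite{BCFV15}. For $X>0$, let
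\[
Z_l(X)=\int_{0=s_{l-1}<s_l<\dots<s_m=X}
\exp\Big(\sum_{j=l}^m\big(B_j(s_j)-B_j(s_{j-1})\big)\Big)\,\d s_l\cdots\d s_{m-1},
\]
and define $\wt Z_k(X)$ in the same way from $\wt B_k,\dots,\wt B_n$. Let $\Zc_l$ and $\wt\Zc_k$
be the values at $(T,0)$ of the solutions of \eqref{she} with initial conditions
$Z_l(X)\mathbf 1_{X>0}$ and $\wt Z_k(-X)\mathbf 1_{X<0}$, all driven by the same noise. These are
the partition functions of the $p$ sources.

A corner is an array of real weights $\omega_{k,l}$ with $1\le k\le n$ and $1\le l\le m$. Let
$D_l$ be the sum of $\exp(\sum_{(i,j)\in\phi}\omega_{i,j})$ over the up-right paths $\phi$ from
$(1,1)$ to $(n,l)$. Let $\wt D_k$ be the same sum over the paths from $(1,1)$ to $(k,m)$. The
partition function of the polymer with this corner is
\begin{equation}\label{defZ}
\Zc=\sum_{l=1}^mD_l\Zc_l+\sum_{k=1}^n\wt D_k\wt\Zc_k.
\end{equation}
The $(m,n)$-spiked model of~\cite{TV} is the case where \eqref{cond} holds and the
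$e^{-\omega_{k,l}}$ are independent gamma variables with parameters $\sigma(\beta_k-b_l)$.
In that case~\cite[Theorem 2.5]{TV} states that
\begin{equation}\label{TVlimit}
\PP\big(\sigma(\ln\Zc+T/24)\le r\big)\to F_{\BP,b,\beta}(r)\qquad\text{as }T\to\infty.
\end{equation}
For the one-sided model, $\sigma(\ln\Zc_1+T/24)$ converges in distribution to
$F_{\BBP,b}$~\cite{BCF14,TV}. By \eqref{fold} and bounded convergence, the one-sided model with
$p$ lines, whose drifts are the eigenvalues of $\sigma W(U)$, also has the limit
\eqref{TVlimit}.

The next theorem does not require \eqref{cond}. Put
\[
\xi_l=\xi_{\{l,\dots,m\}}(W(0)),\qquad\wt\xi_k=\xi_{\{m+k,\dots,p\}}(W(0)).
\]

\begin{theorem}\label{thm:corner}
Let $b\in\R^m$ and $\beta\in\R^n$ be arbitrary, and let $T\to\infty$.
\begin{enumerate}
\item[(i)] Jointly in $1\le l\le m$ and $1\le k\le n$,
\[
\sigma(\ln\Zc_l+T/24)\Rightarrow\xi_l,\qquad\sigma(\ln\wt\Zc_k+T/24)\Rightarrow\wt\xi_k.
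\]
\item[(ii)] Let the corner be independent of the noise and of the Brownian lines, and suppose
that $\sigma\omega\Rightarrow\gamma$ for a real random array $\gamma$. Take $\gamma$ independent
of $\mathsf B$. Let $L_l$ and $\wt L_k$ be the largest total $\gamma$-weights of up-right paths
from $(1,1)$ to $(n,l)$ and to $(k,m)$. Then
\[
\sigma(\ln\Zc+T/24)\Rightarrow
\max\Big\{\max_l(L_l+\xi_l),\ \max_k(\wt L_k+\wt\xi_k)\Big\}.
\]
\item[(iii)] For $\gamma=0$ this limit is $\max(\xi_1,\wt\xi_1)$, and almost surely
\[
\max(\xi_1,\wt\xi_1)=\min_{U\in\C^{m\times n}}\xi(W(U)).
\]
\end{enumerate}
\end{theorem}

Thus the random convex function $U\mapsto\xi(W(U))$ contains three polymer limits. Its value at
$U=0$ is the limit with all lines on one side. Its value at a Gaussian $U$ is the limit with a
log-gamma corner. Its minimum is the limit with two independent sides.

\subsection{Stationary initial condition}

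Let $\Ac(x)=\Ac_2(x)-x^2$, where $\Ac_2$ is the Airy$_2$ process. Let $B$ be an independent
two-sided standard Brownian motion, and define
\[
\chi_w=\sup_{x\in\R}\big(\Ac(x)+\sqrt2B(x)+2wx\big).
\]
Then $\chi_w-w^2$ has the Baik--Rains distribution with parameter $w$, whose mean is
zero~\cite{BR00,CLW16}. The scaling functions of stationary KPZ growth are
$g_\KPZ(w)=\operatorname{Var}\chi_w$ and $f_\KPZ=g_\KPZ''/4$, see~\cite{PS04}.
Let $\eta_y$ have the rank two BBP law $F_{\BBP,(y,-y)}$.

\begin{theorem}\label{thm:stat}
For all $r,w\in\R$,
\begin{equation}\label{BR}
\EE(r-\chi_w)_+=\int_{|w|}^\infty2y\,F_{\BBP,(y,-y)}(r)\,\d y.
\end{equation}
For every $\varphi\in C^1(\R)$ whose derivative has at most polynomial growth,
\begin{equation}\label{flow}
\frac{\d}{\d w}\EE\varphi(\chi_w)=2w\,\EE\varphi'(\eta_w).
\end{equation}
In particular,
\begin{equation}\label{fKPZ}
\int_0^wf_\KPZ(y)\,\d y=w\big(\EE\eta_w-w^2\big),\qquad f_\KPZ(0)=\EE\eta_0.
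\end{equation}
\end{theorem}

Both sides of the last identity have been computed numerically, for unrelated purposes. Baik's
table~\cite[Section 1.1.4]{Bai06} gives $\EE\eta_0\approx0.543$, and the scaling function
of~\cite{PS04} has $f_\KPZ(0)\approx0.54$. The $w$-derivative of \eqref{BR} can also be checked
against the Painlev\'e formulas of~\cite{BR00,Bai06}.

\section{Folding the Borodin--P\'ech\'e distribution}\label{s:fold}

We compute the edge limit of one random matrix in two ways. The matrix is modelled on the
O'Connell--Yor polymer with boundary sources: a shifted GUE matrix stands for the Brownian lines,
and a rank one term stands for each boundary column.

Let $b(N)\to b$. Put $a_l=1+N^{-1/3}b_l(N)$ for $l\le m$, $a_i=0$ for $m<i\le N$, and
$\alpha_k=1+N^{-1/3}\beta_k$. Let $x_1,\dots,x_n\in\C^N$ have independent complex Gaussian
entries, independent of $G_N$, with $\EE|x_k(i)|^2=1/(\alpha_k-a_i)$. Define
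\begin{equation}\label{defH}
H_N=G_N+N\diag(a)+\sum_{k=1}^nx_kx_k^*.
\end{equation}
For a Hermitian matrix $A$ with eigenvalues $\lambda_i$, write
$\Psi_N(A)=\prod_i\big(1-\psi(N^{-1/3}(\lambda_i-2N))\big)$.

\begin{proposition}\label{prop:matrix}
Let $m\ge1$ and $n\ge0$, and assume \eqref{cond} if $n\ge1$. For $\psi$ as in
Theorem~\ref{thm:fold}, we have $\EE\Psi_N(H_N)\to\det(1-\psi K_{b,\beta})$ as $N\to\infty$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
Take $b(N)=b$ and $N$ large. Then $H_N=G_N+VV^*$, where $V$ is the $N\times p$ matrix with
columns $\sqrt{Na_1}\,e_1,\dots,\sqrt{Na_m}\,e_m,x_1,\dots,x_n$. The variables
$U_{lk}=N^{-1/6}x_k(l)$, $l\le m$, have exactly the law stated in the theorem.

The Gram matrix $V^*V/N$ has upper left block $1+N^{-1/3}\diag(b)$. Its upper right block has
entries $N^{-1/3}\sqrt{a_l}\,U_{lk}$. In the lower right block, the first $m$ coordinates of the
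vectors contribute $O_\PP(N^{-2/3})$, so Chebyshev's inequality for the other coordinates gives
\[
x_k^*x_j/N=\delta_{kj}/\alpha_k+O_\PP(N^{-1/2})
=\delta_{kj}(1-N^{-1/3}\beta_k)+O_\PP(N^{-1/2}).
\]
Hence
\begin{equation}\label{gram}
W_N:=N^{1/3}(V^*V/N-1)\Rightarrow W(U).
\end{equation}

For $v\in\R^p$, let $E_N(v)=\EE\Psi_N\big(G_N+N\diag(1+N^{-1/3}v,0,\dots,0)\big)\in[0,1]$.
The matrices $VV^*$ and $V^*V$ have the same non-zero eigenvalues, and $G_N$ is unitarily
invariant and independent of $V$. Therefore
$\EE\Psi_N(H_N)=\EE[E_N(\operatorname{spec}W_N)]$.
Proposition~\ref{prop:matrix}, with $(p,0)$ in place of $(m,n)$, shows that
$E_N(v_N)\to\det(1-\psi K_v)$ whenever $v_N\to v$. By \eqref{gram} and bounded convergence,
$\EE\Psi_N(H_N)$ tends to the right-hand side of \eqref{foldpp}. By the same proposition it also
tends to the left-hand side. The choice $\psi=\mathbf 1_{(r,\infty)}$ gives \eqref{fold}, and
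conditioning on $U$ gives the law of $\xi(W(U))$.

Finally, $\PP(\Lambda_N(G_N+N(1+N^{-1/3}W))\le r)$ is the Gaussian measure of a convex set
translated by an affine function of $W$. By Pr\'ekopa's theorem it is log-concave in $W$, and so
is its limit $F_{\BBP,W}(r)$. The matrices $W(U)$ and $W(-U)$ are unitarily conjugate and their
average is $W(0)$. Thus $F_{\BBP,W(U)}(r)\le F_{\BBP,W(0)}(r)$ for every $U$, and the last claim
follows from \eqref{fold}.
\end{proof}

The proof of the proposition uses a classical formula, which is needed again in
Section~\ref{s:corner}. Let $\Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$ and
$\mathsf e_\alpha(s)=\alpha e^{-\alpha s}\mathbf 1_{s>0}$.

\begin{lemma}\label{lem:rankone}
Let $A$ be Hermitian with eigenvalues $\lambda_1>\dots>\lambda_N$, and let $x$ have independent
complex Gaussian entries of variance $1/\alpha$. The ordered eigenvalues $\lambda'$ of $A+xx^*$
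have density
$\frac{\Delta(\lambda')}{\Delta(\lambda)}\det[\mathsf e_\alpha(\lambda_i'-\lambda_j)]_{i,j=1}^N$.
\end{lemma}

\begin{proof}
We may take $A$ diagonal. The identity
$\prod_j\frac{z-\lambda_j'}{z-\lambda_j}=1-\sum_i\frac{|x(i)|^2}{z-\lambda_i}$ defines a
bijection between $(|x(i)|^2)_i\in(0,\infty)^N$ and the vectors with
$\lambda_1'>\lambda_1>\dots>\lambda_N'>\lambda_N$. Taking residues and evaluating a Cauchy
determinant gives the Jacobian $\Delta(\lambda')/\Delta(\lambda)$. Moreover
$\sum_i|x(i)|^2=\sum_i(\lambda_i'-\lambda_i)$, and the indicator of the interlacing set equals
$\det[\mathbf 1_{\lambda_i'>\lambda_j}]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matrix}]
\emph{The kernel.} We use the convolution method for sums of invariant matrices,
cf.~\cite{KR19}. Suppose first that all $a_i$ are zero. The eigenvalue density of $G_N$ is
proportional to $\Delta(\lambda)\det[\rho^{(i-1)}(\lambda_j)]$ with $\rho(y)=e^{-y^2/(2N)}$.
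By Lemma~\ref{lem:rankone} and Andr\'eief's identity, adding $x_kx_k^*$ preserves this form and
replaces $\rho$ by $\rho*\mathsf e_{\alpha_k}$. After $n$ steps, $\int e^{zy}\rho(y)\,\d y$ is
proportional to
\[
\phi(z)=e^{Nz^2/2}\prod_{k=1}^n(\alpha_k-z)^{-1},\qquad\Re z<\min_k\alpha_k.
\]

The law of $H_N$ for general $a$ is obtained from this unitarily invariant law by tilting with
$\exp\tr(\diag(a)H)$. Indeed, the tilt shifts $G_N$ by $N\diag(a)$ and changes the variance of
$x_k(i)$ to $1/(\alpha_k-a_i)$. If the $a_i$ are distinct, the Harish-Chandra--Itzykson--Zuber
formula shows that the eigenvalue density is proportional to
$\det[e^{a_i\lambda_j}]\det[\rho^{(i-1)}(\lambda_j)]$.

Let $\ell_i$ be the Lagrange polynomials for the nodes $a_1,\dots,a_N$. The functions
\[
q_i(y)=\frac1{2\pi\I\,\phi(a_i)}\int e^{-zy}\phi(z)\ell_i(z)\,\d z,
\]
with a vertical contour between the $a_j$ and the $\alpha_k$, lie in the span of
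$\rho,\dots,\rho^{(N-1)}$. They satisfy $\int e^{a_jy}q_i(y)\,\d y=\delta_{ij}$. The eigenvalues
are therefore determinantal with kernel $\sum_ie^{a_ix}q_i(y)$. By the residue theorem this equals
\begin{equation}\label{KN}
K^{(N)}(x,y)=\frac1{(2\pi\I)^2}\oint\d w\int\d z\,\frac{e^{wx-zy}}{z-w}\,
\frac{\phi(z)}{\phi(w)}\prod_{i=1}^N\frac{z-a_i}{w-a_i},
\end{equation}
where $w$ encircles the $a_i$ to the left of the $z$ contour. By continuity in $a$, this remains
valid when some $a_i$ coincide.

\emph{The limit.} Let $\vartheta(z)=z^2/2-2z+\ln z$, so that $\vartheta'(z)=(z-1)^2/z$.
Substitute $z=1+N^{-1/3}\zeta$ and $w=1+N^{-1/3}\upsilon$. Up to conjugation,
$N^{1/3}K^{(N)}(2N+N^{1/3}x,2N+N^{1/3}y)$ equals
\begin{equation}\label{KNscaled}
\frac1{(2\pi\I)^2}\oint\d\upsilon\int\d\zeta\,
\frac{e^{N(\vartheta(z)-\vartheta(w))}e^{\upsilon x-\zeta y}}{\zeta-\upsilon}
\Big(\frac wz\Big)^m\prod_{l=1}^m\frac{\zeta-b_l(N)}{\upsilon-b_l(N)}
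\prod_{k=1}^n\frac{\upsilon-\beta_k}{\zeta-\beta_k}.
\end{equation}
The integrand converges pointwise to that of \eqref{kernel}.

Let $\mathcal C_z$ consist of the rays $1+te^{\pm\pi\I/3}$, $t\ge0$. Along them
$\frac{\d}{\d t}\Re\vartheta=-t^2\Re(1/z)$, so
$\Re\vartheta(z)-\vartheta(1)\le-\kappa\min(t^2,t^3)$ for some $\kappa>0$.
Let $\mathcal C_w$ consist of the segments $1+te^{\pm2\pi\I/3}$, $0\le t\le2$, and the left half
of the circle $|w|=\sqrt3$. On the segments $\frac{\d}{\d t}\Re\vartheta=t^2\Re(1/w)$, which is
positive for $0<t<2$. On the half circle $\Re\vartheta\ge\vartheta(1)+\ln\sqrt3$. After
decreasing $\kappa$, we have $\Re\vartheta(w)-\vartheta(1)\ge\kappa|w-1|^3$ on $\mathcal C_w$.

We integrate over $\mathcal C_z+c'N^{-1/3}$ and $\mathcal C_w+cN^{-1/3}$. The deformation
crosses no pole, and it is permitted at infinity by the factor $e^{Nz^2/2}$. By the formula for
$\vartheta'$, the two shifts change $N\Re\vartheta$ by at most $C(1+|\zeta|^2)$ and
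$C(1+|\upsilon|^2)$. Hence for large $N$,
\[
\big|e^{N(\vartheta(z)-\vartheta(w))}\big|\le Ce^{-|\zeta|^2-|\upsilon|^2}.
\]
The rational factors in \eqref{KNscaled} grow at most polynomially, uniformly in $N$, and
$\Re\upsilon\le c<c'\le\Re\zeta$. So \eqref{KNscaled} converges to $K_{b,\beta}(x,y)$, and for
each $r$ it is bounded by $C_re^{cx-c'y}$ on $x,y\ge r$. By Hadamard's inequality, the $j$th term
of the Fredholm series is at most $C^jj^{j/2}/j!$. Dominated convergence completes the proof.
\end{proof}

The bound $C_re^{cx-c'y}$ passes to the limit kernel and is locally uniform in the parameters.
It shows that $F_{\BBP,v}(r)$ is continuous in $v$, and that $1-F_{\BBP,v}(r)$ decays at least
exponentially as $r\to\infty$.

\section{Large time limit of the CDRP with an arbitrary corner}\label{s:corner}

Let $\Bc_1,\dots,\Bc_m$ and $\wt\Bc_1,\dots,\wt\Bc_n$ be independent Brownian motions with
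variance $2$ and drifts $2b_l$ and $-2\beta_k$, independent of $\Ac$. For $x\ge0$ let
\[
h_l(x)=\max_{0=s_{l-1}\le\dots\le s_m=x}\sum_{j=l}^m\big(\Bc_j(s_j)-\Bc_j(s_{j-1})\big),
\]
and define $\wt h_k$ in the same way from $\wt\Bc_k,\dots,\wt\Bc_n$. Put
\[
S_l=\sup_{x\ge0}\big(\Ac(x)+h_l(x)\big),\qquad
\wt S_k=\sup_{x\ge0}\big(\Ac(-x)+\wt h_k(x)\big).
\]

\begin{proposition}\label{prop:operator}
The vector $(S_1,\dots,S_m,\wt S_1,\dots,\wt S_n)$ has the same law as
$(\xi_1,\dots,\xi_m,\wt\xi_1,\dots,\wt\xi_n)$.
\end{proposition}

\begin{proposition}\label{prop:variational}
As $T\to\infty$, we have $\sigma(\ln\Zc_l+T/24)\Rightarrow S_l$ and
$\sigma(\ln\wt\Zc_k+T/24)\Rightarrow\wt S_k$, jointly in $l$ and $k$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
Part (i) is the combination of the two propositions. For a sum with a fixed number of positive
terms, $\sigma\ln$ of the sum differs from $\sigma\ln$ of the largest term by $O(\sigma)$. Hence
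$\sigma\ln D_l\Rightarrow L_l$ and $\sigma\ln\wt D_k\Rightarrow\wt L_k$ jointly, and (ii) follows
from \eqref{defZ}, (i) and independence.

The first assertion of (iii) holds because $\xi_l$ and $\wt\xi_k$ are non-increasing in $l$ and
$k$. The second is a completion argument of Parrott's type~\cite{Par78}. Let
$r=\max(\xi_1,\wt\xi_1)$. Restricting the supremum in \eqref{defxi} to functions with
$f(0)\in\C^m\oplus0$ or $f(0)\in0\oplus\C^n$ gives $\xi(W(U))\ge r$ for all $U$.

For the converse, let $Q_r(f)=Q(f)+r\|f\|_2^2$ and $\mathcal D_0=\{f\in\mathcal D:f(0)=0\}$.
The form $Q_r$ is non-negative on $\mathcal D_0$, since $r\ge\xi_\emptyset$. Choose a linear map
$v\mapsto f_v\in\mathcal D$ with $f_v(0)=v$, and let
\[
\Omega(v)=\inf\{Q_r(f_v+g):g\in\mathcal D_0\}.
\]
This infimum is finite exactly when the functional $Q_r(f_v,\cdot)$ is bounded for the seminorm
$Q_r^{1/2}$ on $\mathcal D_0$. In that case it equals $Q_r(f_v)$ minus the squared norm of the
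functional. So the set where $\Omega$ is finite is a linear subspace, and $\Omega$ is a Hermitian
form on it.

By the choice of $r$, we have $\Omega(v)\ge v^*W(0)v$ on $\C^m\oplus0$ and on $0\oplus\C^n$.
Thus $\Omega$ is given by a $p\times p$ Hermitian matrix whose diagonal blocks dominate
$\diag(b)$ and $-\diag(\beta)$. If $U$ is its upper right block, then $\Omega\ge W(U)$. This means
that $Q_r(f)\ge f(0)^*W(U)f(0)$ for all $f\in\mathcal D$, so $\xi(W(U))\le r$.
\end{proof}

Proposition~\ref{prop:operator} rests on an exact identity in finite dimension. Its proof uses
the reflected Brownian motions of Warren~\cite{War07}. A related identity, between the supremum
of a Dyson Brownian motion with drift and point-to-line last passage percolation, is due to
FitzGerald and Warren~\cite{FW20}.

\begin{lemma}\label{lem:exact}
Let $\mathbf H(t)$ be an $N\times N$ Hermitian Brownian motion started from a matrix $A$ with
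simple spectrum. Let $B_1,\dots,B_m$ be standard Brownian motions with drifts $-\mu_j<0$, and let
$x_1,\dots,x_m\in\C^N$ have independent complex Gaussian entries, those of $x_j$ having variance
$1/\mu_j$. Take all these objects independent, and put
\[
M_{i,l}(t)=\max_{0=s_{i-1}\le\dots\le s_l=t}\sum_{j=i}^l\big(B_j(s_j)-B_j(s_{j-1})\big).
\]
Then
\begin{equation}\label{exact}
\Big(\sup_{t\ge0}\big[\lmax(\mathbf H(t))+M_{l,m}(t)\big]\Big)_{l=1}^m
\overset{\d}=\Big(\lmax\Big(A+\sum_{j=l}^mx_jx_j^*\Big)\Big)_{l=1}^m.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_1>\dots>\lambda_N$ be the eigenvalues of $A$. Both vectors in \eqref{exact} are
non-increasing in $l$ and bounded below by $\lambda_1$. It suffices to compare their distribution
functions at $r_1\ge\dots\ge r_m>\lambda_1$. Let $u(\lambda;r)$ be the distribution function of
the right-hand side.

\emph{A determinant.} Define
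\[
(I_j\phi)(x)=\mu_j\int_x^{r_j}e^{-\mu_j(y-x)}\phi(y)\,\d y,\qquad\pi_i(x)=x^{N-i}.
\]
Add the rank one terms in the order $j=m,\dots,1$, and apply Lemma~\ref{lem:rankone} and
Andr\'eief's identity at each step. For $r_1\ge\dots\ge r_m\ge\lambda_1$ this gives
\[
u=\frac v{\Delta(\lambda)},\qquad
v(\lambda;r)=\det\big[(I_m\cdots I_1\pi_i)(\lambda_j)\big]_{i,j=1}^N.
\]
With oriented integrals, $v$ is smooth in all its variables.

Let $\mathcal L_l=\frac12\partial_{r_l}^2+\mu_l\partial_{r_l}$ and
$\epsilon_l(x)=\mu_le^{-\mu_l(r_l-x)}$. If $\phi$ does not depend on $r_l$, then
\[
\partial_{r_l}I_l\phi=\epsilon_l\,\phi(r_l),\qquad
\partial_xI_l\phi=I_l\phi'-\epsilon_l\,\phi(r_l).
\]
Differentiating again gives $(\frac12\partial_x^2+\mathcal L_l)I_l\phi=\frac12I_l\phi''$.
Since $\mathcal L_l$ commutes with $I_j$ for $j\ne l$,
\begin{equation}\label{intertwine}
\Big(\tfrac12\partial_x^2+\sum_l\mathcal L_l\Big)I_m\cdots I_1\pi_i
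=\tfrac12I_m\cdots I_1\pi_i''.
\end{equation}
Moreover
\begin{equation}\label{rank1}
\partial_{r_l}(I_m\cdots I_1\pi_i)(x)
=(I_m\cdots I_{l+1}\epsilon_l)(x)\cdot(I_{l-1}\cdots I_1\pi_i)(r_l).
\end{equation}

By \eqref{rank1}, the $r_l$-derivatives of any two columns of the matrix defining $v$ are
proportional. So the cross terms in $\partial_{r_l}^2v$ vanish. By \eqref{intertwine},
$(\frac12\sum_j\partial_{\lambda_j}^2+\sum_l\mathcal L_l)v$ is then the sum over $i$ of the
determinants in which $\pi_i$ is replaced by $\pi_i''/2$. Each of these is zero, because
$\pi_i''$ is zero or a multiple of $\pi_{i+2}$. Next, $(I_j\phi)(r_j)=0$ for every $\phi$. Applied
to \eqref{rank1} and to the first column of the matrix, this gives the boundary conditions in
\begin{equation}\label{pde}
\Big(\tfrac12\sum_j\partial_{\lambda_j}^2+\sum_l\mathcal L_l\Big)v=0,\qquad
\partial_{r_l}v\big|_{r_l=r_{l-1}}=0\ \ (l\ge2),\qquad v\big|_{\lambda_1=r_m}=0.
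\end{equation}

\emph{A martingale.} The eigenvalues $\lambda(t)$ of $\mathbf H(t)$ never collide, and their
generator is $\frac12\Delta(\lambda)^{-1}\sum_j\partial_{\lambda_j}^2\Delta(\lambda)$. Let
$y_l(t)=\min_{i\le l}(r_i-M_{i,l}(t))$. Then $y_1=r_1-B_1$, and for $l\ge2$,
\[
y_l(t)=\min\Big\{r_l-B_l(t),\ \min_{s\le t}\big(y_{l-1}(s)-B_l(t)+B_l(s)\big)\Big\}.
\]
By Skorokhod's lemma, $y_l$ is $r_l-B_l$ minus a continuous non-decreasing process which grows
only when $y_l=y_{l-1}$, and $y_1\ge\dots\ge y_m$.

Let $\tau$ be the first time at which $\lambda_1(t)=y_m(t)$. By It\^o's formula and \eqref{pde},
$u(\lambda(t\wedge\tau);y(t\wedge\tau))$ is a local martingale. It takes values in $[0,1]$, so it
is a martingale. It vanishes at time $\tau$ if $\tau<\infty$. The drifts are negative, so
$y_m(t)-\lambda_1(t)\to\infty$ almost surely. Since
$u(\lambda;r)\ge\PP(\sum_j|x_j|^2\le r_m-\lambda_1)$, the martingale tends to $1$ on
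$\{\tau=\infty\}$. Hence $u(\lambda;r)=\PP(\tau=\infty)$.

The suprema in \eqref{exact} are attained. So $\tau=\infty$ exactly when the $l$th supremum is
smaller than $r_l$ for every $l$. As $u$ is continuous in $r$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:operator}]
\emph{A two-sided approximation of $\Ac$.} Let $\mathbf B(s)$ be an $N\times N$ Hermitian
Brownian motion started from $0$, and take $G_N=\mathbf B(N)$. By time inversion,
\[
\mathbf H^+(t)=\mathbf B(N+t),\qquad\mathbf H^-(t)=(1+t/N)\,\mathbf B\big(N^2/(N+t)\big)
\]
are, given $G_N$, independent Hermitian Brownian motions started from $G_N$. For $x\ge0$ put
\[
\Ac_N(\pm x)=\Lambda_N\big(\mathbf H^\pm(2N^{2/3}x)\big)-2N^{1/3}x.
\]
Write $\varrho=1+2N^{-1/3}x$. The process
$\mathsf a_N(x)=\Lambda_N(\varrho^{-1/2}\mathbf B(N\varrho))$, $x\in\R$, converges in
distribution to $\Ac_2$, uniformly on compact sets; see~\cite{CH14}. For $x\ge0$,
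\[
\lmax\big(\mathbf H^\pm(2N^{2/3}x)\big)=\sqrt\varrho\,\big(2N+N^{1/3}\mathsf a_N(x_\pm)\big),
\qquad x_+=x,\quad x_-=-x/\varrho.
\]
Expanding $\sqrt\varrho$ shows that $\Ac_N\Rightarrow\Ac$ uniformly on compact subsets of $\R$.

\emph{The matrix side.} Define $S_l^N$ and $\wt S_k^N$ like $S_l$ and $\wt S_k$, with $\Ac_N$ in
place of $\Ac$. Put $\mu_l=1-N^{-1/3}b_l$ and $\mu_{m+k}=1+N^{-1/3}\beta_k$. If $B$ is a standard
Brownian motion with drift $-\mu_j$ and $t=2N^{2/3}x$, then $N^{-1/3}(B(t)+t)$ is a Brownian
motion in $x$ with variance $2$ and drift $2W(0)_{jj}$. Apply Lemma~\ref{lem:exact} to the two
sides, conditionally on $G_N$. It shows that $(S^N,\wt S^N)$ has the law of
\begin{equation}\label{nested}
\Big(\Lambda_N\Big(G_N+\sum_{j\in J}x_jx_j^*\Big)\Big)_J,
\end{equation}
where $J$ runs over the sets $\{l,\dots,m\}$ and $\{m+k,\dots,p\}$. Here $x_1,\dots,x_p$ are
independent Gaussian vectors as in the lemma, independent of $G_N$.

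By unitary invariance of $G_N$, we may replace $(x_1,\dots,x_p)$ by the $p\times p$ triangular
factor of its QR decomposition, extended by zeros. This factor is
$\sqrt N(\diag(\mu_j^{-1/2})+O_\PP(N^{-1/2}))$. With probability tending to one, each matrix
$N^{-1}\sum_{j\in J}x_jx_j^*$ then lies between the two diagonal $p\times p$ matrices
$\diag(\mu_j^{-1}\mathbf 1_{j\in J})\pm N^{-2/5}$. By Theorem~\ref{thm:BV}, both bounds lead to
the limit $\xi_J(W(0))$, jointly in $J$. Since $\lmax$ is monotone, \eqref{nested} converges in
distribution to $(\xi_1,\dots,\xi_m,\wt\xi_1,\dots,\wt\xi_n)$.

\emph{The variational side.} The suprema restricted to $[0,L]$ converge jointly to those for
$\Ac$, so it remains to control large $x$. Let $\Bc_*$ be another independent Brownian motion
with variance $2$ and drift larger than $2\max_l b_l+m$. Since
$h_l(x)\le2x\max_jb_j+o(x)$ almost surely,
\begin{equation}\label{tail}
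\delta_L:=\max_l\sup_{x>L}\big(h_l(x)+mx-\Bc_*(x)\big)\to-\infty\quad
\text{almost surely as }L\to\infty.
\end{equation}
The variables $R_N=\sup_{x\ge0}(\Ac_N(x)+\Bc_*(x))$ are tight, by the previous step for a single
line. Now $\sup_{x>L}(\Ac_N+h_l)\le R_N+\delta_L$, whereas $S_l^N\ge\Ac_N(0)$, which is tight.
So the probability that $S_l^N$ differs from the supremum over $[0,L]$ tends to zero as
$L\to\infty$, uniformly in large $N$. The left side is treated in the same way. Hence
$(S^N,\wt S^N)\Rightarrow(S,\wt S)$, which proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variational}]
Let $\Zc^{\rm nw}(X)$ be the CDRP partition function from $(0,X)$ to $(T,0)$. As a process in $X$
it has the law of the narrow wedge solution of \eqref{she}. By~\cite{QS23,Vir20},
\[
\Ac^T(x):=\sigma\big(\ln\Zc^{\rm nw}(2x/\sigma^2)+T/24\big)\Rightarrow\Ac(x)
\]
uniformly on compact sets. We may assume that this convergence is almost sure. By Brownian
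scaling we may also take $\sigma B_j(2x/\sigma^2)=\Bc_j(x)$, and similarly on the left. Since
$\Zc_l=\int_0^\infty\Zc^{\rm nw}(X)Z_l(X)\,\d X$,
\begin{equation}\label{laplace}
e^{T/24}\Zc_l=\Big(\frac2{\sigma^2}\Big)^{m-l+1}\int_{0=s_{l-1}<\dots<s_m}
\exp\frac1\sigma\Big(\Ac^T(s_m)+\sum_{j=l}^m\big(\Bc_j(s_j)-\Bc_j(s_{j-1})\big)\Big)
\,\d s_l\cdots\d s_m.
\end{equation}
By Laplace's method, $\sigma\ln$ of the contribution of $s_m\le L$ converges almost surely to
$\max_{[0,L]}(\Ac+h_l)$.

For $s_m=x>L$, the other variables range over a set of volume at most $x^{m-l}\le e^{mx/\sigma}$
when $\sigma\le1$. With the notation of \eqref{tail}, $\sigma\ln$ of the contribution of $s_m>L$
is thus at most
\[
\delta_L+\sigma\ln\int_0^\infty e^{(\Ac^T(x)+\Bc_*(x))/\sigma}\,\d x+O(\sigma|\ln\sigma|).
\]
Up to $O(\sigma|\ln\sigma|)$, the middle term is the rescaled free energy of the one-sided model
with a single line. It converges to a BBP law~\cite{BCF14,TV}, and so it is tight. The same
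estimates hold for $\wt\Zc_k$. Letting $T\to\infty$ and then $L\to\infty$ gives the joint
convergence.
\end{proof}

\section{The stationary limit}\label{s:stat}

We let the gap in \eqref{cond} close. On the polymer side, this is the shift argument
of~\cite{BR00,FS06}, which removes the corner weight.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $m=n=1$, $b=w-\varepsilon/2$ and $\beta=w+\varepsilon/2$ with $0<\varepsilon\le1$. Then
$\max(S_1,\wt S_1)$ has the law of
\[
\chi_w^\varepsilon=\sup_{x\in\R}\big(\Ac(x)+\sqrt2B(x)+2wx-\varepsilon|x|\big).
\]
For the log-gamma corner, $\sigma\omega_{1,1}$ converges to an exponential variable of rate
$\varepsilon$. By \eqref{TVlimit} and Proposition~\ref{prop:variational}, $F_{\BP,b,\beta}$ is
the law of the sum of $\chi_w^\varepsilon$ and an independent such variable.

In Theorem~\ref{thm:fold}, $|U|^2$ is also exponential of rate $\varepsilon$, and $W(U)$ has the
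eigenvalues $-\varepsilon/2\pm\sqrt{w^2+|U|^2}$. Dividing \eqref{fold} by $\varepsilon$ gives
\begin{equation}\label{eps}
\int_0^\infty e^{-\varepsilon t}\,\PP(\chi_w^\varepsilon\le r-t)\,\d t
=\int_{|w|}^\infty e^{-\varepsilon(y^2-w^2)}
F_{\BBP,(y-\varepsilon/2,\,-y-\varepsilon/2)}(r)\,2y\,\d y.
\end{equation}
As $\varepsilon\downarrow0$ we have $\chi_w^\varepsilon\uparrow\chi_w$, and the BBP distribution
function is continuous in its parameters. The integrand on the left is at most
$F_{\rm GUE}(r-t)$, because $\chi_w^\varepsilon\ge\Ac(0)$. On the right, the inequality
$\xi\ge\xi_{\{1\}}$ and Proposition~\ref{prop:operator} give
\[
F_{\BBP,(y-\varepsilon/2,\,-y-\varepsilon/2)}(r)\le\PP\big(\Ac(1)+\sqrt2B(1)+2y-1\le r\big).
\]
This is integrable against $2y\,\d y$, since $\Ac(1)$ has a finite second moment. Dominated
convergence in \eqref{eps} proves \eqref{BR}.

If $\varphi$ is smooth with compact support, then
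$\varphi(x)=\int\varphi''(r)(r-x)_+\,\d r$ and
$\EE\varphi'(\eta_y)=-\int\varphi''(r)\PP(\eta_y\le r)\,\d r$. Subtract \eqref{BR} at $0$ from
\eqref{BR} at $w$, and integrate against $\varphi''$. Since $\eta_y$ and $\eta_{-y}$ have the
same law, this gives
\begin{equation}\label{integrated}
\EE\varphi(\chi_w)-\EE\varphi(\chi_0)=\int_0^w2y\,\EE\varphi'(\eta_y)\,\d y.
\end{equation}

Realize $\eta_y$ as $\xi(\diag(y,-y))$, which is continuous in $y$. By
Proposition~\ref{prop:operator} with $b=\beta=y$, realize $\chi_y$ as $\max(\xi_1,\wt\xi_1)$.
For $|y|\le K$, both variables lie between $\xi_\emptyset$ and $\xi(\diag(K,K))$. These two
bounds have finite moments of all orders, by the Tracy--Widom lower tail and the exponential
bound at the end of Section~\ref{s:fold}. By approximation, \eqref{integrated} therefore extends
to every $\varphi$ in the theorem, and its integrand is continuous in $y$. This proves
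\eqref{flow}.

Finally take $\varphi(x)=x^2$. Since $\EE\chi_w=w^2$, we have
$\EE\chi_w^2=g_\KPZ(w)+w^4$, and \eqref{flow} becomes
\[
g_\KPZ'(w)=4w\big(\EE\eta_w-w^2\big).
\]
This is the first identity in \eqref{fKPZ}. Dividing by $4w$ and letting $w\to0$ gives the second.
\end{proof}

\end{document}
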